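# A Short Convergence Proof for Partitioning Regularization of First Kind Volterra Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kaltenbacher and Walk regularize linear ill-posed problems by taking the minimum norm solution of locally averaged equations. They state a general mean square convergence theorem and apply it to 1-smoothing Volterra equations with $n$ uniformly distributed design points and $l_n$ equal cells. Neither statement holds exactly as printed in their preprint, and we prove corrected versions. The general theorem only lacks a square. For the Volterra result we give a short direct proof, based on one comparison function. If $l_n\to\infty$ and $l_n^3/n\to0$, it yields convergence in probability for square integrable noise. If the conditional noise variance is also bounded, it yields convergence in $p$-th mean for $p<2$, and a necessary and sufficient condition for convergence in mean square.

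## 1 Introduction

Suppose that an element $f^\dagger$ of a Hilbert space $H_1$ is to be recovered from observations
$$Y_i=(Kf^\dagger)(X_i)+\epsilon_i,\qquad i=1,\dots,n. \tag{1}$$
Here $K$ is linear, and the pairs $(X_i,\epsilon_i)$ are independent copies of $(X,\epsilon)$, with $E\{\epsilon^2\}<\infty$ and $E\{\epsilon\mid X\}=0$. Given a regression estimate $\hat y_n$ of $y=Kf^\dagger$ and a discretization operator $Q_n$, Kaltenbacher and Walk [5] study the estimate
$$\hat f_n=(Q_nK)^\dagger\hat y_n, \tag{2}$$
which is the least squares solution of minimal norm of $Q_nKf=\hat y_n$. For a partition into cells $A_j$ containing $N_j$ design points, the partitioning method takes
$$Q_ng=\sum_{j:N_j>0}\frac{I_{A_j}}{N_j}\sum_{X_i\in A_j}g(X_i),\qquad 
\hat y_n=\sum_{j:N_j>0}\frac{I_{A_j}}{N_j}\sum_{X_i\in A_j}Y_i. \tag{3}$$

The convergence result of [5] has two parts. Theorem 1 there deduces $E\{\|\hat f_n-f^\dagger\|^2\}\to0$ from abstract hypotheses in a few lines. Eight lemmas and a proposition then serve to verify these hypotheses, leading to Corollary 1 there. In that corollary $X$ is uniform on $[0,T]$, the partition consists of $l_n$ equal intervals, $H_1=L^2(0,T)$, and
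$$(Kf)(t)=\int_0^t\mathbf k(t,\tau)f(\tau)\,d\tau. \tag{4}$$
Of its assumptions on the kernel we need only
$$\mathbf k,\ \partial_1\mathbf k\in L^2((0,T)^2),\qquad |\mathbf k(t,t)|\ge\gamma>0\quad\text{for almost all }t. \tag{5}$$

Our purpose is to replace this verification by a direct argument. **The two statements cannot be proved as printed, because both have counterexamples.** The abstract theorem needs a square on the stability constant (Remark 1). The corollary fails already for $\mathbf k\equiv1$ and noise consisting of independent random signs: the mean square error is then infinite whenever $l_n\ge2$ (Remark 2). These comments refer to the preprint; we have not compared any later version.

We prove a corrected Volterra result (Theorem 2) under the parameter condition
$$l_n\to\infty,\qquad l_n^3/n\to0. \tag{6}$$
This is weaker than the condition in [5], which allows at most logarithmic growth of $l_n$. In the setting of the corollary, (6) gives convergence in probability. Suppose also that
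$$E\{\epsilon^2\mid X\}\le\sigma^2\quad\text{almost surely}, \tag{7}$$
as the proof in [5] does through its Lemma 6. Then mean square convergence holds if and only if
$$\Gamma:=E\Big\{\frac{\epsilon^2}{\alpha(X)}\Big\}<\infty,\qquad\text{where }\ \alpha(x):=\int_0^x\mathbf k(t,t)^2\,dt. \tag{8}$$
Thus, under (7), we prove the conclusion of [5, Corollary 1] in every case in which it is true. In the other cases it becomes true if one removes the event $\{N_1=1\}$, or replaces the exponent $2$ by any $p\in(0,2)$.

The proof bounds the propagated noise by the norm of an explicit solution of the averaged equations, built from one trapezoid per cell. This replaces the auxiliary random norm and the recursive stability estimate of [5]. The approximation error is handled by continuity and density, so the adjoint of $Q_n$, the inverse binomial moments and the Stone-type argument are not needed. No result of [5] is used.

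For regularization by projection we refer to [8, 10], and for averaging on a deterministic grid to [2]. Several of our ingredients are known. The reduction to an equation of the second kind is classical [7]. The density argument adapts the one for moment discretization, cf. [9]. Minimum norm interpolants are compared with sums of bump functions in [6, 11]; we do the same for cell averages. Convergence in expectation is obtained in [1] by discarding an estimate on bad designs, and in [3] by truncating it. A threshold at the exponent $2$, caused by small gaps in a random design, occurs for a different interpolation method in [4].

## 2 Convergence analysis

### 2.1 The general convergence result

Let $Q_nK$ be a bounded operator from $H_1$ to a Hilbert space $H_3$, and let $\tilde Y_n$ be a subspace of the domain of $(Q_nK)^\dagger$ that contains $\hat y_n$ and $Q_ny$. Denote by $P_n$ the orthogonal projection onto the null space $\mathcal N(Q_nK)$, and put
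$$v_n=(Q_nK)^\dagger(\hat y_n-Q_ny).$$
Since $(Q_nK)^\dagger Q_nK=\mathrm{id}-P_n$, we have $\hat f_n-f^\dagger=v_n-P_nf^\dagger$. This is the decomposition used in [5]. Its terms are orthogonal, so
$$\|\hat f_n-f^\dagger\|^2=\|P_nf^\dagger\|^2+\|v_n\|^2. \tag{9}$$

The next statement is [5, Theorem 1], written along the chosen sequence of discretizations, with $C_n^2\beta_n$ in place of $C_n\beta_n$. Apart from this correction its proof is that of [5].

**Theorem 1.** *Let $\|\cdot\|_n$ be possibly random norms on $(Q_nK)^\dagger\tilde Y_n$, and let $\beta_n$, $C_n$ be constants. Assume that*

1. *$E\{\|\hat y_n-Q_ny\|_{H_3}^2\}\le\beta_n$;*
2. *almost surely, $\|(Q_nK)^\dagger q\|_n\le C_n\|q\|_{H_3}$ for all $q\in\tilde Y_n$;*
3. *for random $u_n\in(Q_nK)^\dagger\tilde Y_n$, $E\{\|u_n\|_n^2\}\to0$ implies $E\{\|u_n\|^2\}\to0$;*
4. *$E\{\|P_nf^\dagger\|^2\}\to0$.*

*If $C_n^2\beta_n\to0$, then $E\{\|\hat f_n-f^\dagger\|^2\}\to0$.*

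*Proof.* Assumptions 1 and 2 give $E\{\|v_n\|_n^2\}\le C_n^2\beta_n\to0$. Now use assumptions 3 and 4 in (9). □

**Remark 1.** The condition $C_n\beta_n\to0$ of [5, (8)] does not suffice. Let all spaces and norms be those of $L^2(0,1)$, and let $K\varphi_j=\varphi_j/j$ with $\varphi_j(x)=\sqrt2\sin(j\pi x)$. Take $f^\dagger=0$, $X$ uniform, and $\epsilon$ an independent symmetric sign. For $l=\lceil n^{1/3}\rceil$, let $Q_n$ be the orthogonal projection onto the span of $\varphi_1,\dots,\varphi_l$, and use the series estimate
$$\hat y_n=\sum_{j\le l}\Big(\frac1n\sum_{i=1}^nY_i\varphi_j(X_i)\Big)\varphi_j .$$
Assumptions 1–4 hold with $\beta_n=l/n$ and $C_n=l$, and $C_n\beta_n\to0$. However, $E\{\|\hat f_n\|^2\}=\frac1n\sum_{j\le l}j^2\ge\frac13$.

Below we use only the identity (9), not Theorem 1.

### 2.2 The approximation error

From now on $X$ is uniform on $[0,T]$, $H_1=H_3=L^2(0,T)$, and (1)–(5) hold. We write $l=l_n$, $h=T/l$ and $A_j=[(j-1)h,jh)$, and call $A_j$ *occupied* if $N_j>0$. We disregard the null event that two design points coincide or that one is a multiple of $h$.

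As usual, $\mathbf k$ denotes the version of the kernel that is absolutely continuous in its first variable. Put $a(\tau)=\mathbf k(\tau,\tau)$. Since $|a(\tau)|$ is at most a constant times the Sobolev $H^1$ norm of $\mathbf k(\cdot,\tau)$, we have $a\in L^2(0,T)$. The function $\alpha$ of (8) satisfies
$$\alpha'=a^2\ \text{ a.e.},\qquad |\alpha(t)-\alpha(s)|\ge\gamma^2|t-s|. \tag{10}$$

**Lemma 1.** *There is a bounded operator $S$ on $L^2(0,T)$, with bounded inverse, such that*
$$(Kf)(t)=\int_0^ta(s)\,(Sf)(s)\,ds,\qquad 0\le t\le T. \tag{11}$$

*Proof.* Insert $\mathbf k(t,\tau)=a(\tau)+\int_\tau^t\partial_1\mathbf k(s,\tau)\,ds$ into (4). Fubini's theorem gives (11) with $S=\mathrm{id}+V$, where $V$ is the Volterra operator with the square integrable kernel $w(s,\tau)=\partial_1\mathbf k(s,\tau)/a(s)$. For the equivalent norm $\|e^{-\lambda\,\cdot}f\|$, the squared operator norm of $V$ is at most
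$$\iint_{\tau<s}e^{-2\lambda(s-\tau)}w(s,\tau)^2\,d\tau\,ds .$$
By dominated convergence this is less than $1$ for large $\lambda$. Hence the Neumann series inverts $S$. □

We set $M=\max\{\|S\|,\|S^{-1}\|\}$.

**Lemma 2.** *If $l\to\infty$ and $l/n\to0$, then $E\{\|P_nf\|^2\}\to0$ for every $f\in L^2(0,T)$.*

*Proof.* By (11), $(Kf)(x)=\langle f,k_x\rangle$ with $k_x=S^*(aI_{[0,x]})$. The map $x\mapsto k_x$ from $[0,T]$ to $L^2(0,T)$ is uniformly continuous; let $\omega$ be its modulus of continuity. The $k_x$ with $x<T$ span a dense subspace, because $Kf=0$ implies $aSf=0$ and hence $f=0$.

Fix $x<T$. If its cell is occupied, the mean $\bar k$ of the $k_{X_i}$ over that cell is orthogonal to $\mathcal N(Q_nK)$. In that case $\|P_nk_x\|=\|P_n(k_x-\bar k)\|\le\omega(h)$. The cell is empty with probability $(1-1/l)^n$, so
$$E\{\|P_nk_x\|^2\}\le\omega(h)^2+e^{-n/l}\|k_x\|^2\to0 .$$
The seminorms $(E\{\|P_nf\|^2\})^{1/2}$ therefore tend to zero on a dense subspace. As they are bounded by $\|f\|$, they tend to zero for every $f$. □

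### 2.3 Estimates for the noise and the design

Let $Z_j=\sum_{X_i\in A_j}\epsilon_i$. Then $\hat y_n-Q_ny$ equals $Z_j/N_j$ on each occupied cell $A_j$ and vanishes elsewhere. Given the design, the $\epsilon_i$ are independent and centred, so
$$E\Big\{\sum_jZ_j^2\Bigm|X_1,\dots,X_n\Big\}=\sum_{i=1}^nE\{\epsilon_i^2\mid X_i\}. \tag{12}$$

Let $G_n$ be the event that the middle half of every cell contains at least $n/(4l)$ design points. For $n>l$, let $\rho$ be the least number such that two design points lie within distance $\rho$ of one and the same grid point $0,h,\dots,(l-1)h$. Some cell contains two design points, so $0<\rho\le h$.

**Lemma 3.** *Let $n>l$ and $\pi_n=l\,(2/e)^{n/(4l)}$. Then*
$$P\{G_n^c\}\le\pi_n,\qquad E\{\rho^{-1}I_{G_n^c}\}\le\frac{2n}{T}\sqrt{2l\pi_n}.$$
*Under (6), $\pi_n$ tends to zero faster than every power of $1/n$.*

*Proof.* The number $W$ of design points in the middle half of a given cell is binomial with parameters $n$ and $1/(2l)$. With $m=n/(4l)$, Markov's inequality gives
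$$P\{W<m\}\le2^mE\{2^{-W}\}=2^m\Big(1-\frac1{4l}\Big)^n\le(2/e)^m .$$
Summing over the cells proves the first bound.

A union bound over grid points and pairs of design points gives $P\{\rho<t\}\le l\binom n2(2t/T)^2\le c^2t^2$, where $c=n\sqrt{2l}/T$. Therefore
$$E\{\rho^{-1}I_{G_n^c}\}\le\int_0^\infty\min\{\pi_n,c^2s^{-2}\}\,ds=2c\sqrt{\pi_n}.$$
Finally, (6) implies $l\le n^{1/3}$ for large $n$, which gives the last claim. □

### 2.4 A stability estimate and the convergence theorem

Define the *clearance* of a design point $X_i$ as the minimum of $|\alpha(X_i)-\alpha(t)|$, where $t$ ranges over $0$ and the design points in other cells. All clearances are positive. The following proposition is deterministic and holds for arbitrary values of the $\epsilon_i$.

**Proposition 1.** *We have $Q_nKv_n=\hat y_n-Q_ny$. If every occupied cell $A_j$ contains at least $m>0$ design points of clearance at least $\delta_j>0$, then*
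$$\|v_n\|^2\le\frac{4M^2}{m^2}\sum_{j:N_j>0}\frac{Z_j^2}{\delta_j}. \tag{13}$$

*Proof.* The hypothesis always holds with $m=1$ and small $\delta_j$, so we may assume it for both claims. For an occupied cell $A_j$, let $J_j$ be the convex hull of the numbers $\alpha(X_i)$ for which $X_i\in A_j$ has clearance at least $\delta_j$. Consider the trapezoid
$$\psi_j(s)=\max\{0,\ 1-\operatorname{dist}(s,J_j)/\delta_j\},\qquad s\in\mathbb R .$$
It satisfies
$$\int(\psi_j')^2=\frac2{\delta_j},\qquad m_j:=\sum_{X_i\in A_j}\psi_j(\alpha(X_i))\ge m .$$
Since $\alpha$ is increasing and both endpoints of $J_j$ come from points of clearance at least $\delta_j$, the function $\psi_j$ vanishes at $0$ and at $\alpha(X_i)$ for all $X_i\notin A_j$.

No three of the intervals $\{\psi_j>0\}$ have a common point. Indeed, for occupied cells with $j<j'<j''$, the intervals for $j$ and $j''$ lie on opposite sides of $\alpha(X_i)$ for any $X_i\in A_{j'}$. Hence the piecewise linear function
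$$g=\sum_{j:N_j>0}\frac{Z_j}{m_j}\,\psi_j$$
satisfies $g(0)=0$ and
$$\int(g')^2\le2\sum_{j:N_j>0}\frac{Z_j^2}{m_j^2}\int(\psi_j')^2\le\frac4{m^2}\sum_{j:N_j>0}\frac{Z_j^2}{\delta_j}.$$

Put $u=S^{-1}\big(a\cdot(g'\circ\alpha)\big)$. By (11) and the substitution $s=\alpha(t)$,
$$Ku=g\circ\alpha,\qquad \|u\|^2\le M^2\int_0^{\alpha(T)}g'(s)^2\,ds .$$
The values $(Ku)(X_i)$ in the cell $A_j$ sum to $Z_j$, so $u$ solves $Q_nKu=\hat y_n-Q_ny$. This equation is thus solvable, and $v_n$ is its solution of minimal norm. In particular $\|v_n\|\le\|u\|$. □

We now obtain the corrected form of [5, Corollary 1].

**Theorem 2.** *Let $K$ be given by (4) and (5), let $f^\dagger\in L^2(0,T)$, and let $X$ in (1) be uniform on $[0,T]$. Define $\hat f_n$ by (2) and (3), with $l_n$ equal cells satisfying (6). Write $\Delta_n=\|\hat f_n-f^\dagger\|$, and let $\Gamma\in[0,\infty]$ be as in (8).*

**(a)** *$P\{G_n\}\to1$ and $E\{\Delta_n^2I_{G_n}\}\to0$. Consequently $\hat f_n\to f^\dagger$ in probability, and $I_{G_n}\hat f_n\to f^\dagger$ in mean square.*

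**(b)** *If $\Gamma=\infty$, then $E\{\Delta_n^2\}=\infty$ for every $n$ with $l_n\ge2$.*

**(c)** *If (7) holds and $\Gamma<\infty$, then $E\{\Delta_n^2\}\to0$.*

**(d)** *If (7) holds, then, whatever the value of $\Gamma$, $E\{\Delta_n^2I_{\{N_1\ne1\}}\}\to0$ and $E\{\Delta_n^p\}\to0$ for all $0<p<2$.*

*Proof.* (a) By (10), a design point in the middle half of its cell has clearance at least $\gamma^2h/4$. On $G_n$ we can therefore apply (13) with $m=n/(4l)$ and $\delta_j=\gamma^2h/4$. Together with (12) this gives
$$E\{\|v_n\|^2I_{G_n}\}\le\frac{256\,M^2E\{\epsilon^2\}}{\gamma^2T}\cdot\frac{l^3}{n}\to0. \tag{14}$$
Now (a) follows from (9) and Lemmas 2 and 3.

(b) Put $D_n=\epsilon_i^2/\alpha(X_i)$ if $X_i$ is the only design point in $A_1$, and $D_n=0$ if $N_1\ne1$. By independence,
$$E\{D_n^{p/2}\}=n\Big(1-\frac1l\Big)^{n-1}E\Big\{\Big(\frac{\epsilon^2}{\alpha(X)}\Big)^{p/2}I_{\{X<h\}}\Big\},\qquad p>0,\ l\ge2. \tag{15}$$
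If $X_i$ is alone in $A_1$, Proposition 1 gives $(Kv_n)(X_i)=\epsilon_i$. By (11) and the Cauchy–Schwarz inequality, $\epsilon_i^2\le\alpha(X_i)M^2\|v_n\|^2$. Thus $D_n\le M^2\Delta_n^2$.

The contribution of $\{X\ge h\}$ to $\Gamma$ is at most $E\{\epsilon^2\}/\alpha(h)<\infty$. So $\Gamma=\infty$ makes (15) infinite for $p=2$, which proves (b).

(c), (d) Let $n>l$. Two design points in different cells have a grid point between them, so they are at least $\rho$ apart. The largest design point of an occupied cell $A_j$ is at least $h\ge\rho$ if $j\ge2$. It is also at least $\rho$ if $j=1$ and $N_1\ge2$, since $0$ is a grid point.

Hence (13) applies with $m=1$ and $\delta_j=\gamma^2\rho$, except that we take $\delta_1=\min\{\gamma^2\rho,\alpha(X_i)\}$ when $X_i$ is alone in $A_1$. Using this bound on $G_n^c$, we obtain from (9)
$$\Delta_n^2\le4M^2D_n+R_n,\qquad R_n:=\|P_nf^\dagger\|^2+\|v_n\|^2I_{G_n}+\frac{4M^2}{\gamma^2\rho}\,I_{G_n^c}\sum_jZ_j^2 .$$
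By (7) and (12), the last term of $R_n$ has expectation at most $4M^2\gamma^{-2}n\sigma^2E\{\rho^{-1}I_{G_n^c}\}$. So Lemmas 2 and 3 and (14) give $E\{R_n\}\to0$. Since $D_n=0$ on $\{N_1\neq1\}$, the first claim of (d) follows.

For $0<p\le2$, subadditivity of $t\mapsto t^{p/2}$, Jensen's inequality and (15) give
$$E\{\Delta_n^p\}\le(2M)^p\,n\,e^{-(n-1)/l}\,E\{(\epsilon^2/\alpha(X))^{p/2}\}+(E\{R_n\})^{p/2}.$$
By (6), this tends to zero whenever $E\{(\epsilon^2/\alpha(X))^{p/2}\}$ is finite. For $p=2$ that expectation is $\Gamma$. For $p<2$, (7), (10) and the conditional Jensen inequality bound it by $(\sigma/\gamma)^pE\{X^{-p/2}\}<\infty$. □

**Remark 2.** Take $\mathbf k\equiv1$, and let $\epsilon$ be a symmetric sign independent of $X$. This model is admissible in [5, Corollary 1] and satisfies (7). But $\Gamma=E\{1/X\}=\infty$, so part (b) contradicts that corollary.

The step that fails is the verification of assumption 3 of Theorem 1 in [5, Lemma 8]. The squared auxiliary norm of $v_n$ used there is a deterministic quadratic form in the cell means $Z_j/N_j$, so it has finite expectation. Since $E\{\|v_n\|^2\}=\infty$, sufficiently small constant multiples of $v_n$ violate assumption 3.

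On the other hand, under (7) we have $\Gamma<\infty$ if $E\{\epsilon^2\mid X=x\}=O(x^\eta)$ as $x\to0$ for some $\eta>0$, or if $\mathbf k(t,\tau)=\tau^{-1/4}$.

**Remark 3.** The parameter condition [5, (42)] requires $l\to\infty$ and $l^2\tilde C^h/n\to0$, where
$$\tilde C^h\ge\prod_{k=2}^l\big(1+\sqrt{k-1}\big)\ge2^{l-1}\ge l .$$
It therefore implies (6), and it forces $l=O(\log n)$.

The order $l^3/n$ in (14) cannot be improved. Let $\mathbf k\equiv1$ and $E\{\epsilon^2\mid X\}=\sigma^2>0$. On $G_n$ we have $v_n=\sum_j(Z_j/N_j)u_j$ with $u_j=(Q_nK)^\dagger I_{A_j}$, and $Q_nKu_j=I_{A_j}$ by Proposition 1. So $Ku_j\ge1$ somewhere in $A_j$, and $Ku_j\le0$ somewhere in $A_{j-1}$ (at $0$ if $j=1$). The Cauchy–Schwarz inequality gives $\|u_j\|^2\ge1/(2h)$. Hence, on $G_n$,
$$E\{\|v_n\|^2\mid X_1,\dots,X_n\}\ge\frac{\sigma^2}{2h}\sum_{j=1}^l\frac1{N_j}\ge\frac{\sigma^2l^3}{2Tn}.$$

**Remark 4.** Assumption (7) cannot simply be deleted from part (c). Let $T=1$ and $\mathbf k\equiv1$, and let $l\ge4$ be even. Suppose that $\epsilon=0$ for $X\le\frac12$, and that $E\{\epsilon^2\mid X=\frac12+s\}=1/(s\log^2s)$ for $0<s<\frac12$. Then $E\{\epsilon^2\}$ and $\Gamma$ are finite.

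If the two cells adjacent to $\frac12$ contain only $X_1=\frac12+s$ and $X_2=\frac12-t$, then $\int_{X_2}^{X_1}v_n=\epsilon_1$, so $\|v_n\|^2\ge\epsilon_1^2/(s+t)$. For $n\ge2$ it follows that
$$E\{\Delta_n^2\}\ge\Big(1-\frac2l\Big)^{n-2}\int_0^h\!\!\int_0^h\frac{dt\,ds}{(s+t)\,s\log^2s}=\infty .$$

## 3 Conclusions and Remarks

For Volterra kernels satisfying (5), uniform design and equal cells satisfying (6), convergence in probability of the partitioning method follows from a density argument and the comparison estimate (13). If the conditional variance is bounded, the same estimate shows that the only obstacle to mean square convergence is a lone design point in the first cell. Replacing $\hat f_n$ by zero on that event restores the conclusion of [5, Corollary 1].

The distribution-free results of [5] on the adjoint of $Q_n$ are bypassed here, not reproved. We have not treated kernel or nearest neighbour weights, or Volterra operators of higher smoothing order.

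## References

[1] A. Cohen and G. Migliorati, Optimal weighted least-squares methods, SMAI J. Comput. Math. 3 (2017), 181–203.

[2] M. Griebel and T. Jahn, Efficient solution of ill-posed integral equations through averaging, arXiv:2401.16250.

[3] T. Helin, Least squares approximations in linear statistical inverse learning problems, arXiv:2211.12121.

[4] N. Joshi, G. Vardi, and N. Srebro, Noisy interpolation learning with shallow univariate ReLU networks, arXiv:2307.15396.

[5] B. Kaltenbacher and H. Walk, On convergence of local averaging regression function estimates for the regularization of inverse problems, Preprint 2010/005, Fachbereich Mathematik, Universität Stuttgart, 2010.

[6] K. Karhadkar, A. Sietsema, D. Needell, and G. Montúfar, Harmful overfitting in Sobolev spaces, arXiv:2602.00825.

[7] R. Kress, *Linear Integral Equations*, 2nd ed., Springer, New York, 1999.

[8] P. Mathé and S. V. Pereverzev, Optimal discretization of inverse problems in Hilbert scales. Regularization and self-regularization of projection methods, SIAM J. Numer. Anal. 38 (2001), 1999–2021.

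[9] M. Z. Nashed and G. Wahba, Convergence rates of approximate least squares solutions of linear integral and operator equations of the first kind, Math. Comp. 28 (1974), 69–80.

[10] F. Natterer, Regularisierung schlecht gestellter Probleme durch Projektionsverfahren, Numer. Math. 28 (1977), 329–341.

[11] A. Rakhlin and X. Zhai, Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon, arXiv:1812.11167.
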